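# The cost of certifying convergence of the proximal gradient algorithm under adjoint mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

When the adjoint of a projector $H\in\mathbb R^{M\times N}$ is replaced by a backprojector $K$, the proximal gradient algorithm can be stabilized by a quadratic penalty of weight $\kappa$. If $K$ is within $\varepsilon$ of $H^*$, any $\kappa>\varepsilon^2/4$ suffices. We study how small a weight can be certified for black-box operators from $q$ products with $H$ and $q$ products with $K$. For operators of norm at most one, $\varepsilon\le1$ and $q\le d=\min\{M,N\}$, the best worst-case value over all adaptive randomized rules has order $\min\{1,\varepsilon^2d/q\}$. When $q/d$ is small, the lower bound persists if convergence is required only for the $\ell_1$ penalty, or only for the nonnegativity constraint, for all data and initial points. When $1\ll q\ll M\ll N$, we obtain the constant as well: as the error probability vanishes, the optimal weight is asymptotically $\varepsilon^2M/(4q)$. This holds around every prescribed projector, in any ball whose radius is large compared with $\varepsilon\sqrt{M/q}$. Nonadaptive block versions of the dot-product test attain the bounds.

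## 1. Introduction

A signal $\bar x\in\mathbb R^N$ is often recovered from a noisy observation $y\in\mathbb R^M$ of $H\bar x$ by solving

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad \tfrac12\|y-Hx\|^2+g(x)+\tfrac\kappa2\|x\|^2, \tag{1}$$

with $g$ convex and $\kappa\ge0$. In tomography, the proximal gradient algorithm (PGA) for (1) is commonly run with a backprojector $K\neq H^*$. Both operators are then supplied as routines, and neither $H^*$ nor $K^*$ is available.

Chouzenoux, Pesquet, Riddell, Savanier and Trousset [7] proved that the mismatched PGA converges for suitable step-sizes once $\kappa$ exceeds the opposite of the least eigenvalue of $(KH+H^*K^*)/2$. Later analyses of mismatched splitting methods also rely on a monotonicity modulus or on the norm of the mismatch [8, 16, 18, 21]. These quantities are defined through the missing adjoints. For large problems, [7, Section 4.1] points to the Krylov strategy of Dong, Hansen, Hochstenbach and Riis [10], whose field-of-values estimate comes without an error bound. We ask how far any strategy can go toward making the criterion of [7] verifiable.

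The closest algorithmic work is that of Bresch, Lorenz, Schneppe and Winkler [6], who use the same two routines in a stochastic method converging almost surely to the norm of $K-H^*$. Lower bounds are known in neighboring models. Halikias, Hochstenbach and Townsend [11] consider forward products with a single matrix, and Needell, Swartworth and Woodruff [19] test the positivity of a symmetric matrix. Li and Woodruff [15] bound the number of nonadaptive linear measurements needed to approximate an operator norm. In our setting the mismatch cannot be applied to any vector. On the other hand, a rule sees $q(M+N)$ adaptively chosen numbers and can use $K$ as an approximate transpose. We know of no earlier tight bound for this model.

Our contributions are as follows.

- For normalized operators and $q\le d$, the least certifiable weight has order $\min\{1,\varepsilon^2d/q\}$ (Corollary 4.3). For small $\varepsilon$, coming within a constant factor of $\varepsilon^2/4$ therefore takes of the order of $d$ products.
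- For $q/d$ small, the obstruction is an actual failure of PGA with the $\ell_1$ penalty or the nonnegativity constraint. It occurs although the nonzero eigenvalues of $KH$ have positive real parts (Theorem 4.2).
- For $1\ll q\ll M\ll N$, a small mismatch and a small error probability, the absence of adjoints multiplies the worst-case weight asymptotically by $M/q$, even near a known projector (Theorem 4.4).

Several of our tools are borrowed. Bilinear Gaussian sketches appear in [2], the detection threshold for a spike is that of [4], and our second-moment argument follows the approach of [20]. The main new step is Proposition 3.6, which controls adaptive products with two correlated operators without losing the constant.

Section 2 collects background material. Section 3 defines selection rules, constructs the tests and proves the indistinguishability result. Section 4 derives the lower bounds from two families of examples, and Section 5 concludes.

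## 2. Preliminaries

### 2.1. Notation and probabilistic background

We write $\|\cdot\|_S$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $H^*$ for the transpose of $H$, and $d=\min\{M,N\}$. The componentwise positive part of $x$ is $x_+$, and $\mathbf 1_S$ is the indicator vector of $S$. A matrix $L$ is $\eta$-cocoercive, with $\eta>0$, if $\langle x\mid Lx\rangle\ge\eta\|Lx\|^2$ for all $x$. A random vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables.

We use the following known facts, in which $\delta\in\,]0,1]$.

**(G1)** [14, Lemma 1] Let $Q=\sum_iw_i\xi_i^2$, with $\xi$ standard and $0\le w_i\le\mathbb EQ/n$. Each of the events $Q<(1-\delta)\mathbb EQ$ and $Q>(1+\delta)\mathbb EQ$ has probability at most $\exp(-\delta^2n/8)$.

**(G2)** [12, Section 10] If $B$ is fixed and $X$ is standard with $q$ columns, then $\mathbb E\|BX\|_S\le\sqrt q\|B\|_S+\|B\|_F$. Moreover, $\|BX\|_S\le(1+\delta)\sqrt q\|B\|_S+\|B\|_F$ with probability at least $1-\exp(-\delta^2q/2)$.

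**(G3)** [9, Theorem II.13] If $M\le N$, the singular values of a standard $M\times N$ matrix lie within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$.

**(G4)** [1] Translating a symmetric convex set does not increase its measure under a centered Gaussian law.

**(G5)** (Gaussian conditioning, as in [5].) Let a standard matrix $X$ be observed through products $Xu_i$ and $X^*v_j$, each vector being chosen from the earlier answers and independent randomness. Let $P$ and $P'$ project onto the orthogonal complements of the $v_j$ and of the $u_i$. Given the observations, $PXP'$ has the law of $P\widetilde XP'$, where $\widetilde X$ is an independent standard matrix.

### 2.2. The mismatched iteration and its critical weight

Let $g$ be proper, convex and lower semicontinuous, and set $L=KH+\kappa\,\mathrm{Id}$. The unrelaxed mismatched PGA is

$$x_{n+1}=\operatorname{prox}_{\gamma g}(x_n-\gamma Lx_n+\gamma Ky). \tag{2}$$

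Define

$$\kappa_*=\kappa_*(H,K)=\max\Big\{0,-\min_{\|x\|=1}\langle x\mid KHx\rangle\Big\}.$$

The following elementary facts explain the role of this number.

**Proposition 2.1.**

(i) If $\kappa>\kappa_*$ and $\gamma$ is small enough, then (2) converges for all $g$, $y$ and $x_0$.

(ii) If $0\le\kappa<\kappa_*$, there are $g$, $y$ and $x_0$ for which (2) diverges for every $\gamma>0$.

(iii) $\kappa_*\le\|K-H^*\|_S^2/4$, with equality when $K=-H^*$.

*Proof.* (i) See [7, Corollary 3.6(i), Propositions 3.10(iii) and 3.15].

(ii) Take a unit vector $x_0$ with $\langle x_0\mid Lx_0\rangle=-\lambda<0$. Let $y=0$ and let $g$ be the indicator function of $\mathbb Rx_0$. Then $x_n=(1+\gamma\lambda)^nx_0$.

(iii) Use $4\langle x\mid KHx\rangle=\|K^*x+Hx\|^2-\|K^*x-Hx\|^2$. ∎

## 3. Choice of the regularization weight without adjoints

### 3.1. Selection rules

Fix an error probability $\alpha\in\,]0,1/10]$.

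**Definition 3.1.** A *rule with budget $q$* is a measurable randomized procedure that computes at most $q$ products $Hu$ and at most $q$ products $Kv$, adaptively and in any order, and returns $\widehat\kappa\ge0$. Products are exact and all other computation is free.

A rule is *safe* on a class $\mathcal P$ of pairs if $\mathbb P(\widehat\kappa\ge\kappa_*)\ge1-\alpha$ for every pair in $\mathcal P$.

The *least certifiable weight* $\kappa_q(\mathcal P,\varepsilon)$ is the infimum of the numbers $t$ for which some rule with budget $q$, safe on $\mathcal P$, satisfies $\mathbb P(\widehat\kappa\le t)\ge1-\alpha$ on every pair in $\mathcal P$ with $\|K-H^*\|_S\le\varepsilon$.

Thus a rule must return a small weight when the mismatch is small, but it may not assume that the mismatch is small. We consider the classes

$$\mathcal P(H_0,r)=\{(H,K):\|H-H_0\|_S\le r,\ \|K-H_0^*\|_S\le r\},\qquad \mathcal P_1=\mathcal P(0,1).$$

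A rule may depend on $H_0$, $r$ and $\varepsilon$. Those constructed next do not.

### 3.2. Block dot-product tests

Set $E=K-H^*$, $\tau=\|E\|_S$ and $\varphi=\|E\|_F/\sqrt q$, so that $\varphi\le\tau\sqrt{d/q}$. Draw independent standard matrices $U\in\mathbb R^{N\times q}$ and $V\in\mathbb R^{M\times q}$. With budget $q$ we can form

$$D=\frac1q\big(U^*(KV)-(HU)^*V\big)=\frac1qU^*EV.$$

**Proposition 3.2.** Let $\zeta_q$ be the $\alpha$-quantile of $\|u\|\|v\|/q$, where $u,v\in\mathbb R^q$ are independent and standard. The rule $\widehat\kappa=\|D\|_S^2/(4\zeta_q^2)$ is safe on all pairs. In addition, $\mathbb E\|D\|_S\le\tau+2\varphi$ and $\inf_q\zeta_q>0$.

*Proof.* Let $\tau=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $E$. Then $D=q^{-1}\sum_k\sigma_ku_kv_k^*$, where the $u_k,v_k\in\mathbb R^q$ are independent and standard. Conditioning on all of them except $u_1$, (G4) gives

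$$\mathbb P(\|D\|_S<\zeta_q\tau)\le\mathbb P(\tau\|u_1\|\|v_1\|/q<\zeta_q\tau)\le\alpha.$$

Safety follows from Proposition 2.1(iii). The expectation bound follows from two applications of (G2) and $\mathbb E\|EV\|_F\le\sqrt q\|E\|_F$. Finally, each $\zeta_q$ is positive and $\zeta_q\to1$. ∎

To reach the optimal constant, we must subtract the contribution of the small singular values of $E$. This requires a lower estimate valid for every spectrum. Its proof uses the leave-one-out identity of random matrix theory [3].

**Lemma 3.3.** Let $\lambda_1,\dots,\lambda_q\ge0$ have maximum $\ell>0$ and mean $m$, and set $t=\sqrt{\max\{\ell-m,m\}}$. Let $Y=q^{-1}\sum_i\lambda_ix_ix_i^*$, with $x_i\in\mathbb R^q$ independent and standard. If $\delta\in\,]0,1[$ and $q\ge\delta^{-2}$, then

$$\|Y\|_S^{1/2}\ge(1-\delta)^2(t+m/t)$$

with probability at least $1-q\exp(-\delta^3q/8)$.

*Proof.* Put $\omega_*=(t+m/t)^2=\inf_{z>\ell}z^2/(z-m)$ and $\omega=(1-\delta)^3\omega_*$. Let $Y_i=Y-\lambda_ix_ix_i^*/q$. When $\|Y_i\|_S\le(1-\delta)\omega$, the eigenvalues of $G_i=(\omega\,\mathrm{Id}-Y_i)^{-1}$ lie in $[1/\omega,1/(\delta\omega)]$. Since $x_i$ is independent of $Y_i$, (G1) with $n=\delta q$ shows that the event

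$$\|Y_i\|_S\le(1-\delta)\omega\quad\text{and}\quad\langle x_i\mid G_ix_i\rangle<(1-\delta)\operatorname{tr}G_i$$

has probability at most $\exp(-\delta^3q/8)$.

Suppose that none of these $q$ events occurs and that $\|Y\|_S\le(1-\delta)\omega$. Let $G=(\omega\,\mathrm{Id}-Y)^{-1}$. By interlacing and $\operatorname{tr}G\ge q/\omega$,

$$\operatorname{tr}G_i\ge\operatorname{tr}G-\frac1{\delta\omega}\ge(1-\delta)\operatorname{tr}G.$$

Hence $h_i:=\langle x_i\mid G_ix_i\rangle/q\ge h:=(1-\delta)^2\operatorname{tr}G/q$. Positive definiteness of $\omega\,\mathrm{Id}-Y$ gives $\lambda_ih_i<1$, so $\ell h<1$. The Sherman–Morrison formula and Jensen's inequality yield

$$\omega\operatorname{tr}G=q+\operatorname{tr}(YG)=\sum_{i=1}^q\frac1{1-\lambda_ih_i}\ge\frac q{1-mh}.$$

With $z=1/h>\ell$, this reads $\omega\ge(1-\delta)^2z^2/(z-m)\ge(1-\delta)^2\omega_*$, a contradiction. Outside the $q$ events we therefore have $\|Y\|_S>(1-\delta)^4\omega_*$. ∎

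**Theorem 3.4.** Let $\delta\in\,]0,1/10]$ and $q\ge\delta^{-2}$. Set $\beta=(1+4\delta)\|D\|_S$, $\widehat m=\|D\|_F^2/q$ and

$$\widehat\kappa=\frac{1+6\delta}{16}\Big(\beta+\sqrt{(\beta^2-4\widehat m)_+}\Big)^2. \tag{3}$$

For every pair, with probability at least $1-(q+7)\exp(-\delta^3q/8)$,

$$\kappa_*\le\frac{\tau^2}4\le\widehat\kappa\le\frac{(1+11\sqrt\delta)^2}4\big(\varphi+\sqrt{\tau\varphi}+\tau\big)^2. \tag{4}$$

*Proof.* Assume $E\ne0$, the other case being trivial. Let $\ell$, $m$ and $t$ be associated as in Lemma 3.3 with the eigenvalues of

$$\Sigma=V^*E^*EV/q=q^{-1}\textstyle\sum_k\sigma_k^2v_kv_k^*.$$

Given $V$, the matrix $DD^*$ has the law of $Y$. With the stated probability, the conclusion of the lemma and the following seven inequalities all hold:

$$\begin{gathered}(1-\delta)\varphi^2\le m\le(1+\delta)\varphi^2,\qquad(1-\delta)m\le\widehat m\le(1+\delta)m,\\ \ell\ge(1-\delta)^2(\tau^2+\varphi^2),\qquad\sqrt\ell\le(1+\delta)\tau+\varphi,\qquad\|D\|_S\le(1+\delta)\sqrt\ell+\sqrt m.\end{gathered}$$

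Indeed, the first four follow from (G1) with $n=q$, and the last two from (G2). For the fifth, evaluate the quadratic form of $\Sigma$ at $v_1/\|v_1\|$. The result is a weighted chi-square variable with weights at most $\tau^2/q$ and mean $\tau^2+\varphi^2-\tau^2/q$. This mean is at least $\tau^2$ and at least $(1-\delta)(\tau^2+\varphi^2)$, so (G1) applies again with $n=q$.

We now have $t+\widehat m/t\le(1+\delta)(1-\delta)^{-2}\|D\|_S\le\beta$. Therefore $\beta^2\ge4\widehat m$ and

$$t\le t_+:=\tfrac12\big(\beta+\sqrt{\beta^2-4\widehat m}\big).$$

Since $\ell\le t^2+m$ and $m\le t^2$,

$$\tau^2\le\frac{t^2+m}{(1-\delta)^2}-\frac m{1+\delta}\le\Big(\frac2{(1-\delta)^2}-\frac1{1+\delta}\Big)t^2\le(1+6\delta)t_+^2=4\widehat\kappa.$$

For the upper bound, $\beta\le(1+7\delta)(\tau+2\varphi)$ and $\widehat m\ge(1-\delta)^2\varphi^2$ give

$$\beta^2-4\widehat m\le\tau^2+4\tau\varphi+21\delta(\tau+2\varphi)^2.$$

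Thus $t_+\le(1+7\sqrt\delta)(\varphi+\sqrt{\tau\varphi}+\tau)$. We conclude with $\sqrt{1+6\delta}\,(1+7\sqrt\delta)\le1+11\sqrt\delta$. ∎

**Remark 3.5.** On $\mathcal P_1$, both tests also certify a step-size. If $\kappa>\widehat\kappa\ge\tau^2/4$, then

$$\langle x\mid Lx\rangle\ge\big(1-\sqrt{\widehat\kappa/\kappa}\big)\big(\|Hx\|^2+\kappa\|x\|^2\big)\ge\frac{1-\sqrt{\widehat\kappa/\kappa}}{1+\kappa}\|Lx\|^2.$$

By [7, Proposition 3.15], every $\gamma\in\,]0,2(1-\sqrt{\widehat\kappa/\kappa})/(1+\kappa)[$ is admissible.

### 3.3. A mismatch that adaptive products do not reveal

Let $q\le d$, $e>0$ and $s\ge0$. Let $X,X'\in\mathbb R^{M\times N}$, $a\in\mathbb R^N$ and $b\in\mathbb R^M$ be independent and standard, and set

$$F=X+e\big(X'+\sqrt{s/q}\;ba^*\big). \tag{5}$$

Run a rule with budget $q$ on the pair $(F,X^*)$, and denote the law of its output by $\mathbb P_s$.

**Proposition 3.6.** Let $0<s<\bar s$ and $\delta\in\,]0,1[$. Suppose that $e^2\le\delta/10$ and

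$$\Lambda:=\bar s^2\Big(\frac1{(1-\delta)^2}+\frac{4Me^2}{\delta q}\Big)<1.$$

Then, for every Borel set $A$,

$$|\mathbb P_s(A)-\mathbb P_0(A)|\le\mathbb P(\chi_q^2>q\bar s/s)+\sqrt{\big((1-\Lambda)^{-1/2}-1\big)\mathbb P_0(A)}. \tag{6}$$

*Proof.* By linearity, we may assume that the vectors $u_i$ submitted to $F$ are orthonormal, and likewise the vectors $v_j$ submitted to $X^*$.

*Step 1: the projections can be drawn in advance.* Let $\Xi,\Xi'\in\mathbb R^{M\times q}$ be standard, with columns $\xi_i,\xi_i'$, and let $\bar a\sim\mathcal N(0,(s/q)\mathrm{Id}_q)$. Take these independent of each other and of $b$, and set

$$Z=\Xi+e(\Xi'+b\bar a^*).$$

We generate the answers as follows, with sums running over earlier queries.

When $u_i$ is submitted, set $X'u_i=\xi_i'$, $\sqrt{s/q}\,\langle a\mid u_i\rangle=\bar a_i$ and

$$Xu_i=\xi_i+\sum_j\big(\langle X^*v_j\mid u_i\rangle-\langle\xi_i\mid v_j\rangle\big)v_j.$$

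The answer $Fu_i$ is the $i$th column of $Z$ plus the displayed sum.

When $v_j$ is submitted, draw a fresh standard vector $h_j\in\mathbb R^N$ and answer

$$X^*v_j=h_j+\sum_i\big(\langle\xi_i\mid v_j\rangle-\langle h_j\mid u_i\rangle\big)u_i.$$

This is consistent with the past. Indeed, $v_j$ is orthogonal to the earlier vectors $v_l$, so $\langle Xu_i\mid v_j\rangle=\langle\xi_i\mid v_j\rangle$.

The triple $(\xi_i,\xi_i',\bar a_i)$ is not used before $u_i$ is submitted. By (G5), applied to $X$, $X'$ and $a^*$, every generated quantity has the correct conditional law given $b$ and all earlier ones. The output can thus be simulated, without knowing $s$, from $Z$ and the adaptive products $\Xi^*v_j$.

*Step 2: removal of the remaining adaptivity.* Condition on $\bar a$ and put

$$\omega=\frac{e^2}{1+e^2},\qquad p=\frac{\bar a}{\sqrt{1+e^2+e^2\|\bar a\|^2}}.$$

The rows of $(Z,\Xi)$ are independent centered Gaussian vectors. A row of $Z$ has covariance $C=(1+e^2)\mathrm{Id}+e^2\bar a\bar a^*$, and

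$$C^{-1}=(1-\omega)\mathrm{Id}-\omega pp^*,\qquad \mathrm{Id}-C^{-1}=\omega(\mathrm{Id}+pp^*).$$

Given $Z$, the matrix $\Xi$ has mean $ZC^{-1}$ and row covariance $\mathrm{Id}-C^{-1}$. Splitting this covariance, we may write

$$\Xi=(1-\omega)Z+\sqrt\omega\,(Y+\Gamma_2),\qquad Y=\sqrt\delta\,\Gamma_1-\sqrt\omega\,Zpp^*.$$

Here $Z,\Gamma_1,\Gamma_2$ are independent, $\Gamma_1$ is standard, and $\Gamma_2$ has independent rows with law $\mathcal N(0,(1-\delta)\mathrm{Id}+pp^*)$.

Reveal both $Z$ and $Y$. By (G5), the vectors $w_j=\Gamma_2^*v_j$ are independent samples of this row law, independent of $(Z,Y)$. The output is therefore a randomized function, not depending on $\bar a$, of the nonadaptive observation $(Z,Y,w_1,\dots,w_q)$.

*Step 3: second moment.* Let $R_p$ be the likelihood ratio of this observation with respect to the case $p=0$. Take $p,p'$ with squared norms at most $\bar s<1$, and put $k=\langle p\mid p'\rangle$. The expectation $\mathbb E_0[R_pR_{p'}]$ factorizes over the $w_j$ and the rows of $(Z,Y)$.

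For two shifts $f,f'$ of a standard vector, the expected product of the likelihood ratios is $\exp\langle f\mid f'\rangle$. Each $w_j$ is a mixture of shifts along $p$. With $\xi,\xi'$ independent standard scalars, it contributes

$$\mathbb E\exp\Big(\frac{k\xi\xi'}{1-\delta}\Big)=\Big(1-\frac{k^2}{(1-\delta)^2}\Big)^{-1/2}.$$

A row $z$ of $Z$ has likelihood ratio $(1-e^2\|p\|^2)^{1/2}\exp(\omega\langle p\mid z\rangle^2/2)$. Integration over the corresponding row of $Y$ gives the factor $\exp(\omega k\langle p\mid z\rangle\langle p'\mid z\rangle/\delta)$. Integrating next over $z$, a row of $(Z,Y)$ contributes $\big(\Pi/\det(\mathrm{Id}-Q\Sigma)\big)^{1/2}$, where

$$\Pi=(1-e^2\|p\|^2)(1-e^2\|p'\|^2),\quad Q=\begin{pmatrix}1&k/\delta\\k/\delta&1\end{pmatrix},\quad\Sigma=e^2\begin{pmatrix}\|p\|^2&k\\k&\|p'\|^2\end{pmatrix}.$$

The integral converges because $\|Q\|_S\|\Sigma\|_S\le4e^2/\delta<1$. Since $e^2\le\delta/10$ and $\Pi\ge0.81$,

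$$\det(\mathrm{Id}-Q\Sigma)=\Pi-\frac{2e^2k^2}\delta-e^4k^2-\frac{e^4k^2}{\delta^2}\big(\|p\|^2\|p'\|^2-k^2\big)\ge\Pi\Big(1-\frac{3e^2k^2}\delta\Big).$$

As $-\log(1-t)\le4t/3$ on $[0,0.3]$, each row contributes at most $\exp(2e^2k^2/\delta)$. Let $T$ be the cosine of the angle between $p$ and $p'$, so that $k^2\le\bar s^2T^2$. Using $\exp(t)\le(1-t)^{-1}$ and $(1-t)(1-t')\ge1-t-t'$ for $t,t'\in[0,1[$, we obtain

$$\mathbb E_0[R_pR_{p'}]\le(1-\Lambda T^2)^{-q/2}.$$

*Step 4: averaging.* Conditioning $\bar a$ on $\|\bar a\|^2\le\bar s$ changes every probability by at most $\mathbb P(\chi^2_q>q\bar s/s)$. It ensures that $\|p\|^2\le\bar s$ and leaves the direction of $p$ uniform. For two independent copies we thus have $\mathbb ET^{2j}=(1/2)_j/(q/2)_j$, where $(\cdot)_j$ is the rising factorial. The averaged likelihood ratio $R$ satisfies

$$\mathbb E_0R^2\le\sum_{j\ge0}\frac{(q/2)_j}{j!}\Lambda^j\,\mathbb ET^{2j}=\sum_{j\ge0}\frac{(1/2)_j}{j!}\Lambda^j=(1-\Lambda)^{-1/2}.$$

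The Cauchy–Schwarz inequality applied to $\mathbb E_0[(R-1)\mathbf 1_{\{\widehat\kappa\in A\}}]$ gives (6). ∎

## 4. Worst-case examples

### 4.1. Example 1: Oscillations under a sparsity penalty or a nonnegativity constraint

#### 4.1.1. Problem statement

The penalty in Proposition 2.1(ii) depends on the pair, so one could hope that certification is cheaper for a standard penalty known in advance. We show that the same obstruction arises for

$$g=\rho\|W\cdot\|_1\quad(\rho>0,\ W\text{ orthogonal})\qquad\text{or}\qquad g=\iota_{[0,+\infty[^N}, \tag{7}$$

where $\iota$ denotes an indicator function. Both appear in the experiments of [7].

The data will activate three groups of coordinates that inhibit each other cyclically, a mechanism familiar from competition models [17]. Split $\mathbb R^{3m}$ into three blocks of size $m$, indexed modulo 3. Let $Jx$ be the vector whose entries in block $j$ all equal the mean of $x$ over block $j-1$. Set $\nu=10^{-5}$.

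#### 4.1.2. Results

**Lemma 4.1.** Let $A=\mathrm{Id}+4J+\Delta$ with $\|\Delta\|_S\le\nu$, and let $\gamma\in\,]0,\nu]$. Let $x_0$ be the indicator vector of the first block, and let

$$x_{n+1}=\big(x_n-\gamma(Ax_n-\mathbf 1)\big)_+.$$

Then $\|x_n\|\le2\sqrt m$ for all $n$, and $(x_n)$ does not converge.

*Proof.* Write $\|x\|_m=\|x\|/\sqrt m$. Let $z_n\in\mathbb R^3$ be the vector of block means of $x_n$, and let $\bar x_n$ be the corresponding blockwise constant vector. Let $s_n$ be the sum of the entries of $z_n$, and let $\ell_n$ be the distance from $z_n$ to $\mathbb R(1,1,1)$. We prove by induction that

$$\|x_n\|_m\le2,\qquad\|x_n-\bar x_n\|_m\le2\nu,\qquad s_n\ge\tfrac12,\qquad\ell_n\ge\tfrac1{24}. \tag{8}$$

These hold for $n=0$. Assume them for $n$.

Since $Jx_n\ge0$, we have $\|x_{n+1}\|_m\le2(1-\gamma+\gamma\nu)+\sqrt3\gamma\le2$.

The blockwise constant vector $((1-\gamma)\bar x_n+\gamma(\mathbf 1-4Jx_n))_+$ is within $2\nu(1-\gamma)+2\nu\gamma$ of $x_{n+1}$. This gives the second inequality.

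Taking positive parts does not decrease entries, so $s_{n+1}\ge(1-5\gamma)s_n+3\gamma-2\sqrt3\gamma\nu\ge1/2$.

For the last inequality, put $f=Ax_n-\mathbf 1$, so that $\|f\|_m\le12$. If $\ell_n>1/12$, then $\ell_{n+1}\ge\ell_n-12\gamma\ge1/24$. Otherwise all entries of $z_n$ are at least $1/12$. Let $w=x_n-\gamma f$ and $I=\{i:w_i<0\}$. From $\|w-\bar x_n\|_m\le14\nu$ we get $\|\mathbf 1_I\|_m\le168\nu$. On $I$ we have $|w_i|\le\gamma|f_i|$. Replacing $w$ by $w_+$ therefore moves the vector of block means by at most $\gamma\|f\|_m\|\mathbf 1_I\|_m\le2016\gamma\nu$.

On the plane orthogonal to $(1,1,1)$, the map induced by $\mathrm{Id}-\gamma(\mathrm{Id}+4J)$ multiplies norms by $|1-\gamma-4\gamma\exp(2\pi\mathrm i/3)|\ge1+\gamma$. Hence

$$\ell_{n+1}\ge(1+\gamma)\ell_n-2018\gamma\nu\ge\ell_n,$$

which completes the induction.

Suppose now that $x_n\to x$. The fixed point condition does not depend on $\gamma$, so $x=(\mathbf 1-4Jx-\Delta x)_+$. With $\psi(t)=(1-4t)_+$, the block means $z^{(j)}$ of $x$ satisfy $|z^{(j)}-\psi(z^{(j-1)})|\le2\nu$. It follows that $|z^{(j)}-\psi^{\circ3}(z^{(j)})|\le42\nu$. The third iterate $\psi^{\circ3}$ is nonincreasing and fixes $1/5$, so $|z^{(j)}-1/5|\le42\nu$ for each $j$. This contradicts the last inequality in (8). ∎

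**Theorem 4.2.** There is an absolute constant $c\in\,]0,1[$ with the following property. Let $g$ be as in (7), let $1\le q\le cd$ and $\varepsilon\in\,]0,1]$, and set

$$\kappa_0=c\min\{1,\varepsilon^2d/q\}.$$

For every rule with budget $q$, at least one of the following holds.

(a) There is a pair in $\mathcal P_1$ on which $\mathbb P(\widehat\kappa>\kappa_0)\ge2/5$, although $\|K-H^*\|_S\le\varepsilon$ and $KH$ is cocoercive, so that $\kappa_*=0$.

(b) There is a pair in $\mathcal P_1$ on which $\mathbb P(\widehat\kappa\le\kappa_0)\ge2/5$, although $\kappa_*>\kappa_0$. For this pair and some $y$ and $x_0$, iteration (2) fails to converge for every $\kappa\in[0,\kappa_0]$ and every $\gamma\in\,]0,2/\|L\|_S]$. All nonzero eigenvalues of $KH$ have positive real parts.

*Proof.* The substitution $(H,K)\mapsto(HW,W^*K)$ allows us to take $W=\mathrm{Id}$. We construct $d\times d$ matrices and pad them with zeros. Padded coordinates of the iterates start at zero and remain there.

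*Construction.* Let $a_j,b_j\in\mathbb R^d$, for $j$ modulo 3, and $X,X'\in\mathbb R^{d\times d}$ be independent and standard. Put $h=\nu/200$. Say that an index $i$ has type $j$ if the $i$th entries of $a_j$ and $b_j$ are within $h$ of 1, while those of the other four vectors are within $h$ of 0. Each type has the same probability $p\in\,]0,h]$.

Set $\bar\theta=8/p$ and $\mu=\nu/(28\bar\theta^2)$, and fix $s\in\,]0,1[$ such that

$$10^4\big(4s^2+8s\bar\theta^2/\mu^2\big)\le10^{-4}. \tag{9}$$

These are absolute constants. We choose $c$ last, noting that $d\ge1/c$ is then as large as needed. Let $m=\lceil pd/2\rceil$ and $\theta=4d/m\in[4/p,\bar\theta]$, and define

$$B=\frac4m\sum_jb_ja_{j-1}^*,\qquad e=\frac\theta\mu\sqrt{\frac q{sd}},\qquad\sigma=\frac{\min\{1,\varepsilon\sqrt{sd/q}\}}{3\bar\theta}.$$

For $c$ small enough, $e^2\le1/20$ and $\kappa_0\le\nu\sigma^2/2$. We compare the pairs $(H^{(0)},K)$ and $(H^{(1)},K)$, where

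$$K=\sigma\Big(\mathrm{Id}+\frac{\mu X^*}{\sqrt d}\Big),\qquad H^{(0)}=K^*+\frac{\sigma\mu e}{\sqrt d}X',\qquad H^{(1)}=H^{(0)}+\sigma B.$$

*Indistinguishability.* Add the three terms of $B$ one at a time, revealing those already added. After subtracting known matrices and rescaling, each comparison is model (5). Apply Proposition 3.6 with $\delta=1/2$ and $\bar s=100s$. By (9), $\Lambda\le10^{-4}$, and by Markov's inequality the first term in (6) is at most $0.01$. Each comparison costs at most $0.02$ in total variation, so the two output laws are within $0.06$.

*Properties of the pairs.* By (G3) and the law of large numbers, for $d$ large the following event $\mathcal E$ has probability at least $0.99$: each type occurs at least $m$ times, and

$$\|X\|_S,\|X'\|_S\le3\sqrt d,\qquad\theta/2\le\|B\|_S\le2\theta,\qquad\|B^2\|_S\le0.01.$$

On $\mathcal E$, both pairs belong to $\mathcal P_1$, and the mismatch of the first is at most $3\sigma\mu e\le\varepsilon$. Moreover,

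$$KH^{(0)}=\sigma^2(\mathrm{Id}+\Delta_0),\qquad KH^{(1)}=\sigma^2(\mathrm{Id}+B+\Delta_1),$$

with $\|\Delta_i\|_S\le7\mu+12\mu^2+6\mu\bar\theta\le\nu/(4\bar\theta)$. Thus $KH^{(0)}$ is cocoercive. Since $\|(B+\Delta_1)^2\|_S<1/4$, the eigenvalues of $KH^{(1)}$ lie within $\sigma^2/2$ of $\sigma^2$.

Choose a set $S_j$ of $m$ indices of each type $j$, and let $S$ be their union. The restrictions of $a_j$ and $b_j$ to $S$ are within $h\sqrt{3m}$ of $\mathbf 1_{S_j}$. The principal submatrix $B_{SS}$ therefore satisfies

$$\|B_{SS}-4J\|_S\le12(2\sqrt3h+3h^2)\le\nu/4.$$

For $\kappa\in[0,\kappa_0]$ and $L=KH^{(1)}+\kappa\,\mathrm{Id}$, we deduce that

$$\|\sigma^{-2}L_{SS}-\mathrm{Id}-4J\|_S\le\nu. \tag{10}$$

The quadratic form of $\mathrm{Id}+4J$ equals $-1$ on blockwise constant unit vectors with zero sum. Taking $\kappa=\kappa_0$ in (10) thus gives $\kappa_*>\kappa_0$. Also, $\|L\|_S\ge\sigma^2(\theta/2-2)\ge2\sigma^2/\nu$, so $\gamma\le2/\|L\|_S$ implies $\gamma\sigma^2\le\nu$.

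*Nonconvergence.* The matrix $K$ is invertible. Let $x_0=t\mathbf 1_{S_1}$ with $t>0$, and choose $y$ such that

$$Ky=(t\sigma^2+\rho)\mathbf 1_S\qquad\text{or}\qquad Ky=t\sigma^2\mathbf 1_S-\mathbf 1_{S^c},$$

for the first or the second penalty in (7), respectively. In the second case set $\rho=1$. If $x_n\ge0$ is supported in $S$ and $\|Lx_n\|\le\rho$, then in both cases $x_{n+1}$ vanishes outside $S$, and on $S$

$$x_{n+1}=\big(x_n-\gamma(L_{SS}x_n-t\sigma^2\mathbf 1)\big)_+.$$

By (10), $x_n/t$ then follows the recursion of Lemma 4.1 with step-size $\gamma\sigma^2$. Since $\|L\|_S\le2$, the choice $t=\rho/(4\sqrt m)$ preserves $\|Lx_n\|\le\rho$ for all $n$. Hence $(x_n)$ does not converge.

*Conclusion.* If (a) fails, the event $\widehat\kappa\le\kappa_0$ has probability at least $0.59$ for the first random pair, and hence at least $0.53$ for the second. Its intersection with $\mathcal E$ has probability at least $0.52$. Some realization in $\mathcal E$ therefore satisfies (b). ∎

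**Corollary 4.3.** There are an absolute constant $c_1>0$ and a constant $C_\alpha$ such that, for all $M$, $N$, $1\le q\le d$ and $\varepsilon\in\,]0,1]$,

$$c_1\min\Big\{1,\frac{\varepsilon^2d}q\Big\}\le\kappa_q(\mathcal P_1,\varepsilon)\le C_\alpha\min\Big\{1,\frac{\varepsilon^2d}q\Big\}.$$

*Proof.* The constant rule $\widehat\kappa=1$ is safe on $\mathcal P_1$. When $\tau\le\varepsilon$, Markov's inequality shows that the rule of Proposition 3.2 returns at most $9\varepsilon^2d/(4q\alpha^2\zeta_q^2)$ with probability at least $1-\alpha$. This proves the upper bound.

If $q\le cd$, a safe rule cannot satisfy Theorem 4.2(b), so (a) gives $\kappa_q\ge\kappa_0$. If $q>cd$, take $\|H\|_S=\varepsilon/2$ and $K=-H^*$. Proposition 2.1(iii) then gives $\kappa_q\ge\varepsilon^2/4\ge c\varepsilon^2d/(4q)$. ∎

### 4.2. Example 2: The neighborhood of an undersampled projector

#### 4.2.1. Problem statement

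The constant obtained in Example 1 is extremely small, and its operators are artificial. We now let the rule know an arbitrary nominal projector $H_0$, for instance a discretized X-ray transform, together with a radius $r$ bounding the deviation of both routines. We seek the exact constant for safety in the sense of Definition 3.1. Consider any sequence of parameters $(M,N,q,\varepsilon,r,H_0)$, with $\varepsilon,r>0$, such that

$$q\to+\infty,\qquad\frac Mq\to+\infty,\qquad\frac NM\to+\infty,\qquad\frac{\varepsilon^2M}{r^2q}\to0. \tag{11}$$

#### 4.2.2. Results

**Theorem 4.4.** Under (11), for every fixed $\alpha\in\,]0,1/10]$,

$$1-\alpha^2\le\liminf\frac{\kappa_q(\mathcal P(H_0,r),\varepsilon)}{\varepsilon^2M/(4q)}\le\limsup\frac{\kappa_q(\mathcal P(H_0,r),\varepsilon)}{\varepsilon^2M/(4q)}\le1.$$

The upper bound is achieved by the nonadaptive rule (3) with $\delta=q^{-1/4}$.

*Proof.* With this choice of $\delta$, the failure probability in Theorem 3.4 tends to zero. If $\tau\le\varepsilon$, then $\varphi\le\varepsilon\sqrt{M/q}$, and (4) gives the upper bound.

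For the lower bound, fix $\lambda\in\,]0,1[$ and $s=1-\alpha^2$. Use model (5) with $e=\varepsilon/r$, and set

$$H=H_0+\frac{\lambda r}{\sqrt N}F,\qquad K^*=H_0+\frac{\lambda r}{\sqrt N}X,\qquad\tau_0=\lambda\varepsilon\sqrt{\frac{sM}q}.$$

We compare this pair with the null pair, obtained by deleting the rank-one term of $F$. By (11), $\varepsilon=o(\tau_0)$ and $\tau_0=o(r)$. Asymptotic relations between random quantities are meant in probability.

By (G3), $\|X\|_S/\sqrt N$ and $\|X'\|_S/\sqrt N$ tend to 1. With probability tending to one, the null pair therefore lies in $\mathcal P(H_0,r)$ and has mismatch at most $\varepsilon$. For the other pair,

$$\Delta:=H-K^*=\tau_0\frac{ba^*}{\|b\|\|a\|}+o(\tau_0)$$

in spectral norm, so this pair also lies in $\mathcal P(H_0,r)$ with probability tending to one.

We now bound its critical weight. The kernel of $K^*$ has codimension at most $M=o(N)$ and is independent of $a$. Let $u$ be the normalized projection of $a$ onto this kernel. Then $\langle a\mid u\rangle/\|a\|\to1$, and $w=\Delta u$ has norm $(1+o(1))\tau_0$.

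On a fixed $(N-M)$-dimensional subspace of $\operatorname{Ker}H_0$, the operator $K^*$ is $\lambda r/\sqrt N$ times a standard matrix. By (G3), there is $u'$ with $K^*u'=-w/2$ and $\|u'\|=O(\tau_0/r)=o(1)$. For $x=u+u'$ we obtain

$$\|x\|=1+o(1),\qquad K^*x=-w/2,\qquad Hx=w/2+o(\tau_0).$$

Consequently $\kappa_*\ge(1-o(1))\tau_0^2/4$.

Suppose that $\kappa_q<\lambda\tau_0^2/4$ along a subsequence, and let $A=\,]\lambda\tau_0^2/4,+\infty[$. The corresponding safe rules satisfy

$$\mathbb P_0(A)\le\alpha+o(1),\qquad\mathbb P_s(A)\ge1-\alpha-o(1).$$

Apply Proposition 3.6 with fixed $\delta>0$ and $\bar s\in\,]s,1-\delta[$. By (11), its assumptions eventually hold, $\Lambda\to\bar s^2/(1-\delta)^2$, and the first term in (6) tends to zero. Passing to the limit, and then letting $\bar s\downarrow s$ and $\delta\downarrow0$, we find

$$(1-2\alpha)^2\le\alpha\big((1-s^2)^{-1/2}-1\big)=(2-\alpha^2)^{-1/2}-\alpha.$$

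This is impossible, since $1-3\alpha+4\alpha^2\ge0.74$ whereas $(2-\alpha^2)^{-1/2}<0.71$. The lower limit is thus at least $\lambda^3s$. Letting $\lambda\uparrow1$ completes the proof. ∎

**Remark 4.5.**

(i) If $H^*$ and $K^*$ are available, the randomized power method estimates $\tau$ to any fixed relative accuracy with $O(\log d)$ products [13]. It then certifies a weight close to $\varepsilon^2/4$. The factor $M/q$ in Theorem 4.4 is thus due to the missing adjoints, once $q$ is large compared with $\log M$.

(ii) We also obtain the worst-case complexity of the problem studied in [6], up to constants. Suppose that a procedure with budget $q\le d$ returns $\widehat\tau\in[\tau,R\tau]$ with probability at least $1-\alpha$ on every pair. Then $\widehat\tau^2/4$ is a safe rule, and Corollary 4.3 with $\varepsilon=\sqrt{q/d}$ gives $R\ge2\sqrt{c_1d/q}$. Proposition 3.2, used with $\alpha/2$, attains this order.

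## 5. Conclusion

For black-box operators, the criterion of [7] cannot in general be verified both cheaply and accurately. With $q\le d$ projections and backprojections, the worst-case certified weight exceeds $\varepsilon^2/4$ by a factor of order $d/q$, until it reaches the trivial bound. Adaptive procedures, including Krylov methods, improve on block dot-product tests by at most a constant factor. In regime (11), this factor tends to one as the error probability vanishes.

These bounds concern guarantees that hold for all data, and the hard pairs involve dense perturbations. They do not rule out cheaper certification from an analytic bound on the mismatch or from a known sparsity pattern, nor the monitoring of a single run. The exact constant remains open when $N/M$ stays bounded, and when only a prescribed penalty is considered.

## References

[1] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* 6 (1955).

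[2] A. Andoni and H. L. Nguyen, Eigenvalues of a matrix in the streaming model, *Proc. SODA* (2013).

[3] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer (2010).

[4] J. Baik, G. Ben Arous and S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.* 33 (2005).

[5] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory* 57 (2011).

[6] J. Bresch, D. A. Lorenz, F. Schneppe and M. Winkler, Computing adjoint mismatch of linear maps, arXiv:2503.21361.

[7] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier and Y. Trousset, Convergence of proximal gradient algorithm in the presence of adjoint mismatch, *Inverse Problems* 37 (2021).

[8] E. Chouzenoux, J.-C. Pesquet and F. Roldán, Solution of mismatched monotone+Lipschitz inclusion problems, arXiv:2310.06402.

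[9] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. I (2001).

[10] Y. Dong, P. C. Hansen, M. E. Hochstenbach and N. A. B. Riis, Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector, *SIAM J. Sci. Comput.* 41 (2019).

[11] D. Halikias, M. E. Hochstenbach and A. Townsend, Transpose-free linear algebra, arXiv:2606.01335.

[12] N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).

[13] J. Kuczyński and H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM J. Matrix Anal. Appl.* 13 (1992).

[14] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* 28 (2000).

[15] Y. Li and D. P. Woodruff, Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings, *Proc. APPROX/RANDOM* (2016).

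[16] D. A. Lorenz and F. Schneppe, Chambolle–Pock's primal-dual method with mismatched adjoint, arXiv:2201.04928.

[17] R. M. May and W. J. Leonard, Nonlinear aspects of competition between three species, *SIAM J. Appl. Math.* 29 (1975).

[18] E. Naldi and F. Schneppe, The influence of an adjoint mismatch on the primal-dual Douglas–Rachford method, arXiv:2503.24141.

[19] D. Needell, W. Swartworth and D. P. Woodruff, Testing positive semidefiniteness using linear measurements, arXiv:2204.03782.

[20] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, *Ann. Statist.* 46 (2018).

[21] J.-C. Pesquet and F. Roldán, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687.
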